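\documentclass{article}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\fa}{\mathfrak a}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the spectrum and the inverse problem for a control system on a temporal tree with continuous branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Keywords:} temporal tree, random process, absolutely continuous spectrum, Weyl function, inverse spectral problem.

\medskip
The problem of bringing a system with aftereffect to rest with the least energy goes back to N.N.~Krasovskii~\cite{Kras}. A.L.~Skubachevskii~\cite{Skub} solved it for an equation of neutral type. S.A.~Buterin~\cite{But1,But2} carried it over to temporal trees, whose edges are intervals of time and whose internal vertices are the moments when several scenarios become possible. In~\cite{But3} he showed that the equation
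\begin{equation}\label{1}
\ell y(t):=y'(t)+b(t)y(t)=u(t),\quad 0<t<T,
\end{equation}
where $b$ is a bounded random process with discrete time and countably many states, unfolds into a system on an infinite tree. The optimal trajectory is then governed by a self-adjoint positive definite operator of second order with Kirchhoff-type conditions.

This raises two questions: what is the spectrum of the operator, and which data determine the tree and the coefficient? Both make sense for any flow of information. They are of particular interest for processes with continuous time, when the tree branches at every point and has no edges at all.

The control problem itself has been studied in continuous time by means of singular Riccati equations~\cite{AJK,BV}. S.~Peng~\cite{Peng} related eigenvalues of stochastic Hamiltonian systems to blow-up times of Riccati equations. As far as we know, the spectral type of such operators with random coefficients has not been determined. The known reduction of an operator on a tree to operators on intervals~\cite{NS} requires radial symmetry, which a random coefficient destroys, while the results~\cite{Klein,ASW} on absolutely continuous spectrum concern trees of infinite height and weak disorder. The inverse problem was solved for finite trees in~\cite{Bel,BW,Yur,AK}. The usual procedure recovers the boundary edges and removes them one after another, so it cannot start on a tree without edges.

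In the present paper we answer the first question when $b$ is a bounded function of a nontrivial irreducible Markov chain with continuous time and bounded rates (Theorem~\ref{th1}). No smallness of the disorder is assumed. Although the time interval is finite, the spectrum is a half-line. There is no singular continuous part, the absolutely continuous part has infinite multiplicity, and the eigenvalues are confined to a specified sequence. If the chain has a reversible probability distribution and the associated potential is not constant, at most the lowest eigenvalue remains.

The second question is answered for an arbitrary filtration and any bounded real adapted $b$. The Weyl form at the moment $T$ determines both the filtration and the coefficient (Theorem~\ref{th2}). This analogue of the Borg--Marchenko theorem includes the infinite trees of~\cite{But3} with real coefficients.

The proof of Theorem~\ref{th1} treats the branches leaving a path as a distributional potential on that path, regularized by the quasi-derivative of A.M.~Savchuk and A.A.~Shkalikov~\cite{SS}. Its main step is a bound for this potential which is uniform up to the real axis. The proof of Theorem~\ref{th2} combines the boundary control method of M.I.~Belishev~\cite{Bel} with the standard construction of a unitary operator from a Weyl function (see~\cite{DM}).

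\medskip
Let $(\Omega,\cF,\mathsf P)$ be a complete probability space with a right-continuous filtration $\{\cF_t\}$ containing the null sets, and let $b$ be a bounded measurable adapted process. Denote by $\cH$ the space of all $f\in L_2(0,T;L_2(\Omega))$ such that $f(t)$ is $\cF_t$-measurable for almost all $t$. Its scalar product is $(f,g)=\E\int_0^Tf\bar g\,dt$, and its norm is $\|\cdot\|$. Put
\begin{gather*}
W:=\cH\cap W_2^1(0,T;L_2(\Omega)),\\
W_*:=\{y\in W:y(0)=0\},\qquad W_0:=\{y\in W_*:y(T)=0\}.
\end{gather*}
Left difference quotients show that $y'\in\cH$ for $y\in W$. Averaging over a short preceding interval and cutting off at the ends shows that $W_0$ is dense in $\cH$. On $W_*$ the norm $\|\ell y\|$ is equivalent to that of $W_2^1$. Hence the energy form $(\ell y,\ell v)$ on $W_0$ defines a self-adjoint positive definite operator $H$ in $\cH$. For the filtration of a discrete temporal tree it is the operator of~\cite[Theorem~2]{But3}.

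Multiplication by $\exp(i\int_0^t\Im b)$ is a unitary operator which replaces $b$ by $\Re b$. From now on $b$ is real.

In the direct problem, $X_t$ is an irreducible Markov chain on a finite or countable set $S$ with at least two elements, $X_0=x$, and $\{\cF_t\}$ is its completed natural filtration. The rates $Q_{xz}\ge0$, where $Q_{xx}:=0$, and the coefficient satisfy
\begin{equation}\label{2}
r_x:=\sum_zQ_{xz}\le r<\infty\quad(x\in S),\qquad b(t)=\theta_{X_t},\quad\theta\in\ell_\infty(S).
\end{equation}
The generator $(\cA f)_x=\sum_zQ_{xz}(f_z-f_x)$ is bounded in $\ell_\infty(S)$. Products of vectors are taken componentwise.

If $K$ is a bounded martingale and $v$ is an adapted absolutely continuous process with $\E\int_0^T|v'|\,dt<\infty$, then
\begin{equation}\label{3}
\E\int_0^TK(t)v'(t)\,dt=\E\,K(T)(v(T)-v(0)).
\end{equation}
Take $K(t)=\theta_{X_t}-\int_0^t(\cA\theta)_{X_s}ds$ and $v=|y|^2$. This gives $\|\ell y\|^2=\fa_0(y,y)$ for $y\in W_0$, where
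\begin{equation}\label{4}
\fa_\lambda(y,v):=\E\int_0^T\big(y'\bar v'+(q_{X_t}-\lambda)y\bar v\big)\,dt,\qquad q:=\theta^2-\cA\theta.
\end{equation}
We write $H_{s,z}$ for the operator with horizon $s$ and initial state $z$, and keep the notation $W_0$, $\fa_\lambda$ for any horizon. Let $\Lambda(s)$ be the bottom of the spectrum of $H_{s,z}$. By Lemma~\ref{l1} below it does not depend on $z$.

\begin{theorem}\label{th1}
For the Markov chain and the coefficient described above, the operator $H=H_{T,x}$ has the following properties.

{\rm(a)} Its spectrum is $[\Lambda(T),\infty)$. Its absolutely continuous part is unitarily equivalent to multiplication by the independent variable in $L_2((\Lambda(T),\infty);\ell_2)$.

{\rm(b)} It has no singular continuous spectrum, and each of its eigenvalues has the form $\Lambda(T/k)$, $k\in\mathbb N$.

{\rm(c)} Suppose that $p_zQ_{zz'}=p_{z'}Q_{z'z}$ for all $z,z'$ and some probability distribution $\{p_z\}$, and that $q$ is not constant. Then there are no eigenvalues except possibly $\Lambda(T)$.

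The same holds for the operator of the form $\fa_0$ with any real $q\in\ell_\infty(S)$.
\end{theorem}

For constant $q$ all the numbers $\Lambda(T/k)=q+(\pi k/T)^2$ are eigenvalues, with eigenfunctions $\sin(\pi kt/T)$. So none of them can be excluded in (b).

Now let the filtration be arbitrary. For $\kappa\ge0$ and $\psi\in L_2(\Omega)$ put
$$
\cE_\kappa(\psi):=\inf\{\|\ell y\|^2+\kappa^2\|y\|^2:\ y\in W_*,\ y(T)=\psi\},\qquad\inf\varnothing:=\infty.
$$
This is the least cost of steering the system~(\ref{1}) from rest to the random state $\psi$. We call it the Weyl form. On a finite tree it is, up to sign, the quadratic form of the Weyl matrix at the point $-\kappa^2$ associated with all boundary vertices except the root.

\begin{theorem}\label{th2}
Let $\{\cF_t\}$ and $\{\tilde\cF_t\}$ be right-continuous complete filtrations on the same probability space, and let $b$ and $\tilde b$ be bounded real measurable processes adapted to them. If $\cE_\kappa=\tilde\cE_\kappa$ on $L_2(\Omega)$ for all $\kappa>0$, then $\cF_t=\tilde\cF_t$ for $0\le t<T$, and $b=\tilde b$ almost everywhere on $(0,T)\times\Omega$.
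\end{theorem}

\medskip
We precede the proof of Theorem~\ref{th1} with six lemmas. In them $q$ is any real vector in $\ell_\infty(S)$.

\begin{lemma}\label{l1}
The function $\Lambda$ does not depend on the initial state. It is left-continuous and strictly decreasing, and the preimage under $\Lambda$ of a Lebesgue null set is null.
\end{lemma}

\begin{proof}
Write $\Lambda_z(s)$ for the moment. The Poincar\'e inequality and the trial function $\sin(\pi t/s)$ give $|\Lambda_z(s)-\pi^2/s^2|\le\sup|q|$. Let $s'<s$. A trial process for $H_{s',z}$ can be started at time $s-s'$ on the event $X_{s-s'}=z$, which has positive probability. Hence $\Lambda_x(s)\le\Lambda_z(s')$ for all $x,z$. Deterministic cut-offs show that the processes vanishing near the right end are dense in $W_0$. So $\Lambda_z(s')\to\Lambda_z(s)$ as $s'\uparrow s$, and $\Lambda_x=\Lambda_z$.

Let $s$ vary in a compact subset of $(0,\infty)$, let $0<h\le1$, and put $\lambda=\Lambda(s)$. For the horizon $s$ choose $v\in W_0$ with $\|v\|=1$ and $\fa_\lambda(v,v)\le\delta$, and extend it by zero. On each path solve
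$$
g''=(q_{X_t}-\lambda)g+v,\quad0<t<s,\qquad g(0)=g'(0)=0,
$$
and continue $g$ linearly to the value $g(s+h)=0$. The process $g$ is adapted. For the horizon $s+h$ we have $\fa_\lambda(g,v)=-1$, $\fa_\lambda(g,g)\le C/h$ and $\|g\|\le C$. Thus $w=v+hg/C$ satisfies $\fa_\lambda(w,w)\le\delta-h/C$ and $\|w\|\le2$. Letting $\delta\to0$, we obtain $\Lambda(s+h)\le\Lambda(s)-h/(4C)$. The remaining assertions follow.
\end{proof}

The Weyl functions of the subtrees will be found from the equation in $\ell_\infty(S)$
\begin{equation}\label{5}
m'(s)=q-\lambda-m^2(s)+\cA m(s),\qquad m(s)=s^{-1}+d(s),
\end{equation}
where $s$ is the remaining time. The contraction principle applied to
$$
d(s)=s\int_0^1t^2(q-\lambda-d^2+\cA d)(ts)\,dt
$$
gives a solution with $d$ holomorphic near zero and $d(0)=0$. On either side of zero it is the only solution with $d(s)=O(|s|^{-3/4})$. Indeed, for two such solutions $D=s^2(d_1-d_2)$ tends to zero at $s=0$ and satisfies $D'=\cA D-(d_1+d_2)D$, so Gronwall's inequality applies. Denote this solution by $m(s,\lambda)$, and its maximal interval of existence on the positive half-line by $(0,s_*(\lambda))$.

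\begin{lemma}\label{l2}
If $\Im\lambda>0$, then $s_*(\lambda)=\infty$ and $\mu_z(s):=-\Im m_z(s,\lambda)>0$. If $\lambda$ is real, then $\Lambda(s)\ge\lambda$ for all finite $s\le s_*(\lambda)$, and $\Lambda(s_*(\lambda))=\lambda$ whenever $s_*(\lambda)<\infty$.
\end{lemma}

\begin{proof}
Take a horizon $s<s_*(\lambda)$ and the initial state $z$, and put $M(t)=m_{X_t}(s-t)$. By Dynkin's formula, $dM=(M^2-q_{X_t}+\lambda)\,dt+dK$ with a bounded martingale $K$. The process $Y=\exp(-\int_0^tM)$ has bounded derivative, $Y(0)=1$, $Y(s)=0$, and
$$
dY'=(q_{X_t}-\lambda)Y\,dt-Y\,dK.
$$
By~(\ref{3}), $\fa_\lambda(Y,v)=m_z(s)\overline{v(0)}$ for all $v\in W$ with $v(s)=0$. Taking $v=Y$ gives $\mu_z(s)=\Im\lambda\,\|Y\|^2$.

Let $Y_0=1-t/s$. If $\lambda$ is in the resolvent set of $H_{s,z}$, then the choices $v\in W_0$ and $v=Y_0$ give
$$
Y=Y_0-(H_{s,z}-\lambda)^{-1}(q_X-\lambda)Y_0,\qquad m_z(s)=s^{-1}+((q_X-\lambda)Y,Y_0).
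$$
So $m$ cannot blow up at a finite $s_*$ if these resolvents are bounded uniformly in $z$ and $s<s_*$. This is the case when $\Im\lambda>0$ and when $\lambda<\Lambda(s_*)$.

Finally, let $\lambda$ be real and let $v\in W_0$ vanish near $s$. Then~(\ref{3}) gives $\fa_\lambda(v,v)=\|v'+Mv\|^2$. Thus $\Lambda(s)\ge\lambda$ for $s<s_*$, and by left continuity also for $s=s_*<\infty$.
\end{proof}

Let $\Im\lambda>0$. Denote by $\phi_x$ the primitive of $m_x$ with zero mean over $(0,T)$, and put
$$
\sigma_x:=\sum_zQ_{xz}\phi_z,\qquad y_x(s)=y_x(s,\lambda):=s\exp\int_0^sd_x,\qquad\omega_x:=\Im\lambda+\sum_zQ_{xz}\mu_z.
$$
Then $y_x'/y_x=m_x$, and~(\ref{5}) says that $y_x$ solves, for $F=0$, the linear equation
\begin{equation}\label{6}
g''+r_xg'=(q_x-\lambda+\sigma_x')g-F,\quad0<s<T.
\end{equation}
In terms of the quasi-derivative $g^{[1]}:=g'-\sigma_xg$ this equation becomes a system with integrable coefficients:
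\begin{equation}\label{7}
g'=\sigma_xg+g^{[1]},\qquad(g^{[1]})'=(q_x-\lambda)g-(r_x+\sigma_x)(\sigma_xg+g^{[1]})-F.
\end{equation}
We have $y_x(0)=0$ and $y_x^{[1]}(0)=1$. By~(\ref{6}), the flux $j_x:=-\Im(y_x'\bar y_x)=\mu_x|y_x|^2$ satisfies
\begin{equation}\label{8}
e^{r_xs}j_x(s)=\int_0^se^{r_xt}\omega_x(t)|y_x(t)|^2\,dt.
\end{equation}
In particular, $e^{r_xs}j_x(s)$ is increasing.

Let $\tau_1<\tau_2<\ldots$ be the jump times of the chain, and $\tau_0:=0$. We say that $f\in\cH$ is carried by the stem if $f(t)=F(T-t)\mathbf 1_{t<\tau_1}$ with $F\in L_2(0,T)$. These are exactly the processes that vanish after $\tau_1$.

\begin{lemma}\label{l3}
Let $f$ be carried by the stem and $\Im\lambda>0$. Let $g_0$ solve~(\ref{7}) with zero data at $s=0$, and put $g=g_0-g_0(T)y_x/y_x(T)$. Then
\begin{equation}\label{9}
\begin{split}
((H-\lambda)^{-1}f,f)&=\int_0^Te^{-r_x(T-s)}g\bar F\,ds,\\
\Im((H-\lambda)^{-1}f,f)&=\int_0^Te^{-r_x(T-s)}\omega_x|g|^2\,ds.
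\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma_x(s)=r_x\log s+O(1)$, the first equation in~(\ref{7}) shows that $g(s)=O(s)$ and that $g'$ is bounded. Define a continuous process $v$ by $v(t)=g(T-t)$ for $t\le\tau_1$ and $v'(t)=-m_{X_t}(T-t)v(t)$ for $t>\tau_1$. Then $v\in W_0$ and $v'$ is bounded.

Before $\tau_1$ the drift of $v'$, including the compensator of its jump, is
$$
g''+\sum_zQ_{xz}(g'-m_zg)=(q_x-\lambda)g-F,
$$
evaluated at $T-t$. After $\tau_1$ it is $(q_{X_t}-\lambda)v$, as in Lemma~\ref{l2}. Hence $v'-\int_0^t((q_X-\lambda)v-f)$ is a bounded martingale, and~(\ref{3}) yields $v=(H-\lambda)^{-1}f$. This proves the first formula. The second follows from it and~(\ref{6}) by integration by parts.
\end{proof}

As $\lambda$ approaches the real axis, the functions $m_z$ may develop poles in $s$. The next lemma shows that their primitives stay bounded in $L_4$.

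\begin{lemma}\label{l4}
Uniformly in $x\in S$ and in $\lambda$ from any bounded subset of the half-plane $\Im\lambda>0$,
\begin{equation}\label{10}
\|\phi_x\|_{L_4(0,T)}+\sup_{0<s<T}|\Im\phi_x(s)|\le C.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\phi)_I$ denote the mean of $\phi$ over an interval $I\subset(0,T)$, and put
$$
\beta(h):=\sup_{x\in S}\ \sup_{|I|\le h}\Big(\frac1{|I|}\int_I|\phi_x-(\phi_x)_I|^4\,ds\Big)^{1/4}.
$$
For each fixed $\lambda$ the function $\beta$ is bounded, because $\phi_x-\log s$ is Lipschitz uniformly in $x$. Covering an interval by three overlapping intervals of half its length gives $\beta(2h)\le C_1\beta(h)$ with an absolute constant $C_1$. We claim that there are absolute constants $\varepsilon,C_0>0$ such that
\begin{equation}\label{11}
\max\{hr\beta(h),\ hr,\ h^2\sup|q-\lambda|\}\le\varepsilon
\end{equation}
implies that $\beta(h)\le C_0$ and that each $\Im\phi_x$ varies by at most $C_0$ on any interval of length at most $h$.

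Let $|I|\le h$. Equation~(\ref{6}) does not change when a constant is subtracted from $\sigma_x$. Subtract $(\sigma_x)_I$ and map $I$ affinely onto $(0,1)$. Then $y=y_x$ solves a homogeneous system~(\ref{7}) on $(0,1)$ in which $\sigma_x$, $r_x$ and $q_x-\lambda$ are replaced by
$$
\hat\sigma=|I|(\sigma_x-(\sigma_x)_I),\qquad|I|r_x,\qquad|I|^2(q_x-\lambda).
$$
By~(\ref{11}) and Minkowski's inequality, all three have norm at most $\varepsilon$ in $L_4(0,1)$. After multiplying $y$ by a constant, one of two cases holds:
$$
y(0)=1,\ \ |y^{[1]}(0)|\le1/4\qquad\text{or}\qquad y^{[1]}(0)=1/4,\ \ |y(0)|\le1.
$$
Gronwall's inequality gives $y^{[1]}(t)=y^{[1]}(0)+O(\varepsilon)$. So for small $\varepsilon$ the function $Y=y\exp(-\int_0^t\hat\sigma)$ satisfies $|Y'-y^{[1]}(0)|\le1/8$.

In the first case $|Y-1|\le3/8$. In the second case $\Re Y'\ge1/8$. Hence $|t-t_0|/8\le|Y(t)|\le2$, where $t_0$ minimizes $|\Re Y|$ on $[0,1]$. Moreover, $Y$ has no zeros in $(0,1)$ and meets the imaginary axis at most once, so its continuous argument varies by at most $2\pi$. Since $\phi_x$ differs from $\log Y+\int_0^t\hat\sigma$ by a constant, the claim follows in both cases.

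Now choose $h_0>0$, the same for all $\lambda$ under consideration, so that~(\ref{11}) holds for $h=h_0$ with $C_0C_1$ in place of $\beta(h)$. For a fixed $\lambda$, condition~(\ref{11}) holds at $h=2^{-k}h_0$ when $k$ is large. If it holds at some $h\le h_0/2$, then $\beta(2h)\le C_0C_1$, so it holds at $2h$. Therefore it holds at $h_0$. Covering $(0,T)$ by finitely many overlapping intervals of length at most $h_0$, we obtain~(\ref{10}).
\end{proof}

By Lemma~\ref{l4}, the coefficients of~(\ref{7}) are uniformly bounded in $L_2(0,T)$, and $\Im\sigma_x$ is uniformly bounded. Hence $y_x$ and $y_x^{[1]}$ are uniformly H\"older continuous with exponent $1/2$. With the same uniformity,
\begin{gather}
C^{-1}\le|y_x|+|y_x^{[1]}|\le C,\qquad j_x\le C|y_x|,\label{12}\\
|y_x(s)-y_x^{[1]}(a)(s-a)|\le C\big(|y_x(a)|+|s-a|^{5/4}\big),\qquad s,a\in[0,T].\label{13}
\end{gather}
Here~(\ref{12}) follows from Gronwall's inequality in both directions and from $y_x'\bar y_x=\sigma_x|y_x|^2+y_x^{[1]}\bar y_x$. To get~(\ref{13}), integrate the first equation in~(\ref{7}) and apply H\"older's inequality.

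Let $\lambda_n=\lambda+i\varepsilon_n$, where $\lambda$ is real and $\varepsilon_n\downarrow0$, and mark the corresponding objects by the superscript $n$. By the theorems of Arzel\`a--Ascoli and Helly, there is a subsequence along which, for every $z$, the function $y_z^n$ and its quasi-derivative converge uniformly and the monotone function $\Im\phi_z^n$ converges pointwise. The limits $y_z$, $y_z^{[1]}$ satisfy~(\ref{13}) and the first estimate in~(\ref{12}). So each $y_z$ has finitely many zeros in $[0,T]$.

The constants $\Re\phi_z^n-\log|y_z^n|$ are bounded in $n$, by~(\ref{10}) on an interval where $y_z\ne0$. After one more extraction, each $\phi_z^n$ converges almost everywhere, and hence by~(\ref{10}) in $L_2$, to some $\phi_z$. Then $\sigma_x^n\to\sigma_x:=\sum_zQ_{xz}\phi_z$ in $L_2$ for every $x$. The coefficients of~(\ref{7}) therefore converge in $L_1$, and solutions with fixed initial data converge uniformly to solutions of the limit system. We call such a sequence $\lambda_n$ regular.

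\begin{lemma}\label{l5}
Let $\lambda_n\to\lambda$ be regular, and suppose that for some state $x$
\begin{equation}\label{14}
j_x^n(s)\to0\quad\text{for all }s<T.
\end{equation}
Then all the $y_z$ have the same zeros $0=s_0<\ldots<s_{k-1}$ in $[0,T)$. With $s_k:=T$, we have $s_{i+1}-s_i\le s_*(\lambda)$ and
$$
y_z'(s)/y_z(s)=m_z(s-s_i,\lambda),\qquad s_i<s<s_{i+1},\quad0\le i<k.
$$
For $1\le i<k$ the last equality also holds in a left neighbourhood of $s_i$ independent of $z$.
\end{lemma}

\begin{proof}
Let $Q_{xz}>0$. By~(\ref{8}) and~(\ref{14}),
\begin{equation}\label{15}
\int_0^s\mu_z^n|y_x^n|^2\,dt\to0,\quad s<T.
\end{equation}
For $t\ge a$ we have $\mu_z^n(t)\ge c\,j_z^n(t)\ge c'j_z^n(a)$ with $c,c'>0$, by~(\ref{12}) and~(\ref{8}). As $y_x$ does not vanish identically on any interval, (\ref{15}) gives~(\ref{14}) for $z$. By irreducibility, (\ref{14}) holds for all states, and~(\ref{15}) holds whenever $Q_{xz}>0$.

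Suppose that $y_z(a)=0$, $0<a<T$. By~(\ref{13}), $y_z(a+h)/y_z(a-h)\to-1$ as $h\to0$. Since $\mu_z^n=-(\arg y_z^n)'>0$, it follows that
\begin{equation}\label{16}
\liminf_{n\to\infty}\int_{a-h}^{a+h}\mu_z^n\,dt\ge1\quad\text{for all small }h>0.
\end{equation}
Together with~(\ref{15}) this gives $y_x(a)=0$ whenever $Q_{xz}>0$. By irreducibility, the zeros are common to all states.

On $I=(s_i,s_{i+1})$ the functions $\mu_z^n=j_z^n/|y_z^n|^2$ tend to zero locally uniformly. So $y_z$ has constant argument on $I$, and $\phi_z=\log|y_z|+c_z$ there. By~(\ref{13}), $|y_z(s)|\asymp s-s_i$ near $s_i$, uniformly in $z$. Then~(\ref{10}) shows that the constants $c_z$ are bounded.

Next, $\inf_z|y_z|$ is bounded away from zero on compact subsets of $I$. Indeed, fix a small $h$. If $a\pm h\in I$ and $|y_z(a)|\le h^{5/4}$, then~(\ref{12}) and~(\ref{13}) make the arguments of $y_z(a\pm h)$ nearly opposite, which is impossible.

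Consequently, uniformly in $z$, the functions
$$
\hat m_z:=y_z'/y_z=\sigma_z+y_z^{[1]}/y_z
$$
are locally bounded on $I$. Near $s_i$ we have $\sigma_z=O(|\log(s-s_i)|)$, and so $\hat m_z=(s-s_i)^{-1}+O(|s-s_i|^{-3/4})$ by~(\ref{13}). The corresponding estimate holds to the left of $s_{i+1}$ if $i+1<k$. The limit system~(\ref{7}) gives
$$
(y_z^{[1]}/y_z)'=q_z-\lambda-r_z\hat m_z-\hat m_z^2,
$$
while $\sigma_z'=\sum_{z'}Q_{zz'}\hat m_{z'}$ on $I$. Thus $\hat m$ satisfies the differential equation in~(\ref{5}). It remains to use the uniqueness established after~(\ref{5}).
\end{proof}

Denote by $Z_{s,z}$ the set of real $\lambda$ for which $\liminf_{\varepsilon\downarrow0}|y_z(s,\lambda+i\varepsilon)|=0$.

\begin{lemma}\label{l6}
For all $T$ and $x$ we have $Z_{T,x}\subset\{\Lambda(T/k):k\in\mathbb N\}$. Under the assumptions of Theorem~\ref{th1}{\rm(c)}, $Z_{T,x}\subset\{\Lambda(T)\}$.
\end{lemma}

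\begin{proof}
For $\lambda\in Z_{T,x}$ choose a regular sequence with $y_x(T)=0$. By~(\ref{12}) and~(\ref{8}), condition~(\ref{14}) holds. Since $y_x$ vanishes at the right end of each interval in Lemma~\ref{l5}, its logarithmic derivative is unbounded there. So each interval has length exactly $s_*=s_*(\lambda)$. Hence $s_*=T/k$, and $\lambda=\Lambda(T/k)$ by Lemma~\ref{l2}.

Now let the chain be reversible and $k\ge2$. We show that $q$ is constant. By the last assertion of Lemma~\ref{l5}, $m(s_*+s)=m(s)$ for small $s<0$. Thus $m$ extends to an $s_*$-periodic meromorphic function near the real axis, with poles at the multiples of $s_*$.

Put $\langle f\rangle=\sum_zp_zf_z$, $a=\langle m\rangle$ and $e=m-a$. The function $e$ is holomorphic and vanishes at the poles of $m$. Reversibility gives $\langle f\cA g\rangle=\langle g\cA f\rangle$, so~(\ref{5}) implies
$$
\langle(m')^2\rangle=\Big\langle(q-\lambda)m-\frac{m^3}3+\frac{m\cA m}2\Big\rangle',\qquad
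(a')^2=\Big((\langle q\rangle-\lambda)a-\frac{a^3}3\Big)'-a'\langle e^2\rangle.
$$
Since $\langle(m')^2\rangle=(a')^2+\langle(e')^2\rangle$, the function $\langle(e')^2\rangle-a'\langle e^2\rangle$ has a periodic meromorphic primitive. The function itself has no poles, so neither has the primitive, and
\begin{equation}\label{17}
\int_0^{s_*}\big(\langle(e')^2\rangle-a'\langle e^2\rangle\big)\,ds=0.
\end{equation}
On $(0,s_*)$ the vector $m$ is real. The vector $v=-m'$ is positive near zero and solves $v'=\cA v-2mv$. This equation preserves positivity, since its off-diagonal coefficients are nonnegative. Hence $a'<0$. All $p_z$ are positive by irreducibility, so~(\ref{17}) gives $e=0$. Then $m_z$ does not depend on $z$, and by~(\ref{5}) neither does $q_z$.
\end{proof}

We shall use two classical facts. First, $\Im((H-\lambda-i\varepsilon)^{-1}f,f)$ tends, as $\varepsilon\downarrow0$ and for almost every $\lambda$, to $\pi$ times the density of the spectral measure of $f$. The singular part of this measure is concentrated on the set where the limit is infinite (see~\cite[Ch.~3]{Teschl}). Second, self-adjoint operators whose difference is of trace class have unitarily equivalent absolutely continuous parts (the Kato--Rosenblum theorem, see~\cite[Ch.~X]{Kato}).

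\begin{proof}[Proof of Theorem~\ref{th1}]
We begin with (b) and (c). Let $f$ be carried by the stem and $\lambda\notin Z_{T,x}$. By Lemmas~\ref{l3} and~\ref{l4}, $((H-\lambda-i\varepsilon)^{-1}f,f)$ is bounded as $\varepsilon\downarrow0$. So the singular part of the spectral measure of $f$ is concentrated on $Z_{T,x}$.

Let $\cH_k$ consist of the processes vanishing before $\tau_k$. Let $H^{(k)}$ be the operator in $\cH_k$ defined by the form $\fa_0$ on $W_0\cap\cH_k$, and let $P_k$ be its spectral measure. Thus $H^{(0)}=H$. By the strong Markov property, $H^{(k)}$ is the direct integral of the operators $H_{T-\tau_k,X_{\tau_k}}$ over the histories up to the moment $\tau_k<T$. The subspace $\cH_k\ominus\cH_{k+1}$ corresponds to the vectors carried by the stems of the fibres.

Let $N$ be a Borel null set disjoint from $Z_{T,x}$. For $k\ge1$ the law of $\tau_k$ is absolutely continuous. So, by Lemmas~\ref{l1} and~\ref{l6}, $N$ is disjoint from $Z_{T-\tau_k,X_{\tau_k}}$ for almost every fibre. Therefore
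\begin{equation}\label{18}
P_k(N)(\cH_k\ominus\cH_{k+1})=\{0\},\quad k\ge0.
\end{equation}
We show by induction that $\mathcal N:=P_0(N)\cH$ lies in every $\cH_k$. Let $\mathcal N\subset\cH_k$ and $f\in\mathcal N$. For nonreal $\lambda$ the vector $(H-\lambda)^{-1}f$ belongs to $\mathcal N\cap W_0\subset\cH_k\cap W_0$, so it equals $(H^{(k)}-\lambda)^{-1}f$. Thus $f$ has the same spectral measure for both operators, and $f=P_k(N)f$. By~(\ref{18}), $f\in\cH_{k+1}$.

The chain makes finitely many jumps on $[0,T]$, so $\bigcap_k\cH_k=\{0\}$ and $P_0(N)=0$. The singular spectral measure of $H$ is therefore concentrated on the countable set $Z_{T,x}$. Lemma~\ref{l6} now gives (b) and (c).

Turning to (a), we first prove that, for all $T$ and $x$,
\begin{equation}\label{19}
P_0(N)\ne0\quad\text{for every Borel set }N\subset(\Lambda(T),\infty)\text{ of positive measure.}
\end{equation}
Otherwise there is $\lambda\in N\setminus Z_{T,x}$ such that $\Im((H-\lambda-i\varepsilon)^{-1}f,f)\to0$ for all $f$ carried by the stem with $F$ in a countable dense set $\mathcal D\subset L_2(0,T)$. Take a regular sequence $\lambda_n\to\lambda$. Then $y_x(T)\ne0$, and the functions $g^n$ of Lemma~\ref{l3} converge uniformly to the solution $g$ of the Dirichlet problem for the limit system~(\ref{7}).

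Let $\hat y$ be a nontrivial solution of the homogeneous limit system with $\hat y(T)=0$. Up to a nonvanishing factor, the Green function $G(a,s)$ equals $y_x(\min\{a,s\})\hat y(\max\{a,s\})$. The solutions $y_x$ and $\hat y$ are linearly independent, so they have no common zero, and neither vanishes on an interval. Hence $G(a,\cdot)\ne0$ for each $a\in(0,T)$, and $g(a)\ne0$ for some $F\in\mathcal D$.

Fix $z$ with $Q_{xz}>0$. The second formula in~(\ref{9}) now shows that $\mu_z^n\to0$ in $L_1$ on compact subsets of $(0,T)$. Since $j_z^n\le C\mu_z^n$ and $e^{r_zs}j_z^n(s)$ increases, (\ref{14}) holds for $z$. By~(\ref{16}), $y_z$ has no zeros in $(0,T)$. Lemma~\ref{l5} gives $T\le s_*(\lambda)$, and Lemma~\ref{l2} gives $\lambda\le\Lambda(T)$. This contradiction proves~(\ref{19}).

Take infinitely many disjoint intervals $I\subset(0,\delta)$, where $\delta<T$. The events $\tau_1\in I$ have positive probabilities and define mutually orthogonal reducing subspaces of $H^{(1)}$. By~(\ref{19}) for the fibres, in each of them the absolutely continuous spectrum has multiplicity at least one almost everywhere on $(\Lambda(T-\delta),\infty)$. Letting $\delta\to0$, we see that the multiplicity for $H^{(1)}$ is infinite almost everywhere on $(\Lambda(T),\infty)$.

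It remains to compare $H$ with $H^{(1)}$. Adding a constant to $q$, assume that $q\ge1$. Equip $W_0$ with the scalar product $\fa_0$, and let $V$ be the orthogonal complement of $W_0\cap\cH_1$ in it. Then
$$
H^{-1}-\big((H^{(1)})^{-1}\oplus0\big)=JJ^*,
$$
where $J:V\to\cH$ is the embedding. Before $\tau_1$ a process $v\in V$ coincides with a deterministic function $v^0\in W_2^1[0,T]$, which vanishes at both ends and depends boundedly on $v$. Let $\hat v$ equal $v$ before $\tau_1$ and go linearly to zero on $[\tau_1,T]$. Then $w=v-\hat v\in W_0\cap\cH_1$ and $(\hat v',w')=0$. Hence
$$
\|w\|^2\le\fa_0(w,w)=-\fa_0(\hat v,w)\le C\|\hat v\|\,\|w\|,
$$
and $\|v\|\le C\|v^0\|_{L_2(0,T)}$. The embedding of $W_2^1[0,T]$ in $L_2(0,T)$ is a Hilbert--Schmidt operator, and therefore so is $J$. By the Kato--Rosenblum theorem, the absolutely continuous parts of $H$ and $H^{(1)}$ are unitarily equivalent. As $\cH$ is separable and $H\ge\Lambda(T)$, this proves (a).
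\end{proof}

\medskip
We pass to the inverse problem, so the filtration is again arbitrary. Let $\mathcal R=\{y(T):y\in W_*\}$ be the space of reachable states, that is, the set on which $\cE_\kappa$ is finite. For $\psi\in\mathcal R$ the infimum is attained at a unique process $\gamma_\kappa\psi$, which is orthogonal to $W_0$ in the scalar product $(\ell y,\ell v)+\kappa^2(y,v)$. For the polarized forms this orthogonality gives, when $\kappa,\nu\ge0$,
\begin{gather}
\cE_\kappa(\psi,\chi)-\cE_\nu(\psi,\chi)=(\kappa^2-\nu^2)(\gamma_\kappa\psi,\gamma_\nu\chi),\label{20}\\
\gamma_\kappa\psi-\gamma_\nu\psi=(\nu^2-\kappa^2)(H+\kappa^2)^{-1}\gamma_\nu\psi.\label{21}
\end{gather}

\begin{lemma}\label{l7}
Let $f\in\cH$ and $0<a\le T$. Then $f=0$ on $(T-a,T)$ if and only if
\begin{equation}\label{22}
(f,\gamma_\kappa\psi)=O(e^{-\kappa a'}),\quad\kappa\to+\infty,\quad\text{for all }\psi\in\mathcal R\text{ and }a'<a.
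\end{equation}
\end{lemma}

\begin{proof}
Let $y=\gamma_\kappa\psi$ and $\rho(t)=e^{\delta\kappa(T-t)}$, where $0<\delta<1$. Since $(\rho^2-1)y\in W_0$,
$$
\cE_\kappa(\psi)=\Re(\ell y,\ell(\rho^2y))+\kappa^2\|\rho y\|^2=\|\ell(\rho y)\|^2+(1-\delta^2)\kappa^2\|\rho y\|^2.
$$
The left side is $O(\kappa^2)$, so $\|\rho y\|=O(1)$. This proves the necessity of~(\ref{22}).

Conversely, assume~(\ref{22}) and put $w(\xi)=\cos(\xi\sqrt H)f$. By~(\ref{21}) with $\nu=0$,
$$
(f,\gamma_\kappa\psi)=\kappa\int_0^\infty e^{-\kappa\xi}h(\xi)\,d\xi,\qquad h(\xi):=(f-w(\xi),\gamma_0\psi).
$$
The function $h$ is even, bounded and continuous. For $0<a'<a$, the entire function $\int_0^{a'}e^{\kappa(a'-\xi)}h(\xi)\,d\xi$ has exponential type, is bounded on both coordinate axes, and tends to zero as $\kappa\to-\infty$. By the Phragm\'en--Lindel\"of and Liouville theorems it is zero. So $h=0$ on $(-a,a)$.

Replace $w$ by its convolution in $\xi$ with a smooth mollifier supported in $(-\varepsilon,\varepsilon)$, and put $a'=a-\varepsilon$. Now $w$ is a smooth function of $\xi$ with values in the domain of $H$. It satisfies $w_{\xi\xi}=-Hw$, and $(Hw,\gamma_0\psi)=0$ for $|\xi|<a'$. Put $u=\ell w$. Since $w\in W_0$, we also have $(u,\ell\gamma_0\psi)=0$. So for $|\xi|<a'$ the identity
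$$
(u,\ell v)=-(w_{\xi\xi},v)
$$
extends from $v\in W_0$ to all $v\in W_0+\gamma_0\mathcal R=W_*$. Taking for $v$ the primitives of arbitrary elements of $\cH$, we obtain
$$
u(t)=\E(U(t)\mid\cF_t)\ \text{ for almost all }t,\qquad U(t):=-\int_t^T(w_{\xi\xi}+bu)\,ds.
$$

Put $e=\E(|U|^2+|w_\xi|^2)$ and $j=2\Re\E\,w_\xi\bar U$, so that $|j|\le e$. We have
$$
\partial_tU=w_{\xi\xi}+bu,\qquad\partial_tw_\xi=u_\xi-bw_\xi.
$$
Moreover, $\E|u|^2\le\E|U|^2$, and $\E\,u_\xi\bar w_\xi=\E\,U_\xi\bar w_\xi$ because $w_\xi$ is adapted. Therefore $|\partial_te-\partial_\xi j|\le Ce$. It follows that
$$
I(t):=\int_{|\xi|<a'-T+t}e(t,\xi)\,d\xi
$$
satisfies $I'\ge-CI$ on $(T-a',T)$. As $I\ge0$ and $I(T)=0$, we get $I=0$. By continuity, at $\xi=0$ we have $U=0$ on $(T-a',T)$. Hence $\ell w=0$ there, and $w=0$ there since $w$ vanishes at $t=T$. Letting $\varepsilon\to0$, we obtain $f=0$ on $(T-a,T)$.
\end{proof}

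\begin{proof}[Proof of Theorem~\ref{th2}]
The two systems have the same space $\mathcal R$. By~(\ref{20}),
$$
(\gamma_\kappa\psi,\gamma_\nu\chi)=(\tilde\gamma_\kappa\psi,\tilde\gamma_\nu\chi)
$$
for positive $\kappa\ne\nu$. By~(\ref{21}) and continuity, this also holds for $\kappa=\nu$. Lemma~\ref{l7} with $a=T$ shows that the processes $\gamma_\kappa\psi$, $\kappa>0$, span a dense subspace of $\cH$, and likewise for $\tilde\cH$. So $\gamma_\kappa\psi\mapsto\tilde\gamma_\kappa\psi$ extends to a unitary operator $\cU:\cH\to\tilde\cH$. We prove that it is the identity.

By~(\ref{21}), $\cU$ intertwines the resolvents of $H$ and $\tilde H$. Hence it maps $W_0$ onto $\tilde W_0$ and preserves the energy form there. The decomposition $W_*=W_0+\gamma_1\mathcal R$ is orthogonal for $(\ell y,\ell v)+(y,v)$, and on the second summand this form is given by $\cE_1=\tilde\cE_1$. Therefore
\begin{equation}\label{23}
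\cU W_*=\tilde W_*,\quad(\tilde\ell\,\cU y,\tilde\ell\,\cU v)=(\ell y,\ell v),\quad(\cU y)(T)=y(T),\qquad y,v\in W_*.
\end{equation}
By Lemma~\ref{l7}, $\cU$ maps the processes in $\cH$ vanishing on $(t,T)$ onto the same class in $\tilde\cH$. Being unitary, it commutes with multiplication by the indicators of intervals, and hence with multiplication by $t$.

Since $b$ is real, for $y,v\in W_*$ we have
$$
(\ell(ty),\ell v)-(\ell y,\ell(tv))=(y,v')-(y',v)=\E\,y(T)\overline{v(T)}-2(y',v).
$$
The same identity holds for $\tilde\ell$. By~(\ref{23}), $((\cU y)',\cU v)=(y',v)=(\cU y',\cU v)$, and so $(\cU y)'=\cU y'$. Every $f\in\cH$ is the derivative of some $y\in W_*$, whence
$$
\int_0^T\cU f\,dt=(\cU y)(T)=y(T)=\int_0^Tf\,dt\quad\text{in }L_2(\Omega).
$$
Replacing $f$ by $\mathbf 1_If$, we see that $\cU f$ and $f$ have equal integrals over every interval $I$. Thus $\cU f=f$ and $\cH=\tilde\cH$.

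If $\Gamma\in\cF_t$ and $t<T$, then $\mathbf 1_\Gamma\mathbf 1_{(t,T)}\in\tilde\cH$. By right continuity, $\Gamma\in\tilde\cF_t$. By symmetry the filtrations coincide on $[0,T)$.

Finally, let $\eta=\exp(-\int_0^tb)$ and $y=\eta\min\{t/\varepsilon,1\}$. On $(\varepsilon,T)$ we have $\ell y=0$ and $\tilde\ell y=(\tilde b-b)\eta$. Define $v\in W_*$ by $\tilde\ell v=(\tilde b-b)\eta\mathbf 1_{(\varepsilon,T)}$. It vanishes on $[0,\varepsilon]$, so~(\ref{23}) gives
$$
0=(\ell y,\ell v)=(\tilde\ell y,\tilde\ell v)=\E\int_\varepsilon^T(\tilde b-b)^2\eta^2\,dt.
$$
Since $\varepsilon\in(0,T)$ is arbitrary, $b=\tilde b$.
\end{proof}

\medskip
{\sc Example 1.} As in~\cite{But3}, let the coefficient be redrawn independently from a bounded sequence $\{\theta_l\}$, here real, with probabilities $p_l>0$. Let the drawings take place at the moments of a Poisson process of intensity $\nu>0$ instead of at the integers, and let $X_t$ be the current index. Then $Q_{xz}=\nu p_z$ for $z\ne x$, the chain is reversible, and
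$$
q_l=\theta_l^2+\nu\Big(\theta_l-\sum_zp_z\theta_z\Big).
$$
We show that the spectrum is purely absolutely continuous whenever the initial state $x$ satisfies $q_x>q_z$ for some $z$.

It suffices to check that $Z_{T,x}$ is empty. Otherwise the proof of Lemma~\ref{l6} gives $k=1$, so the limit functions $y_x$ and $y_z$ are positive on $(0,T)$, and $y_x(T)=0$. By~(\ref{5}), the function $D=(m_x-m_z)y_xy_z$ satisfies
$$
D'+\nu D=(q_x-q_z)y_xy_z,\qquad D(0)=0.
$$
So $e^{\nu s}D$ is positive and increasing on $(0,T)$. Hence $y_z\le y_x$ and $y_z(T)=0$. By~(\ref{13}), both functions are of exact order $T-s$ near $T$. But then
$$
\big(\log(y_x/y_z)\big)'=\frac D{y_xy_z}\ge\frac c{(T-s)^2},\qquad c>0,
$$
near $T$, which contradicts the boundedness of $y_x/y_z$.

With finitely many states and drawings at the integers, the tree is finite and the spectrum is discrete. Thus making the moments of branching random can remove every eigenvalue, however close the values $\theta_l$ are to each other.

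\begin{remark}
We do not know whether reversibility is needed in Theorem~\ref{th1}(c). The boundedness of the rates is used in Lemma~\ref{l4}, so coefficients driven by a diffusion are not covered by Theorem~\ref{th1}. They are covered by Theorem~\ref{th2}, provided they are bounded and real.

In Theorem~\ref{th2} the reality of $b$ cannot be dropped. Adding $ic(t)$ to $b$, where $c$ is real, bounded, deterministic and has zero mean, does not change $\cE_\kappa$. Finally, in contrast to the results on finite trees cited above, all scenarios here end at the same moment $T$. No restriction is placed on how they branch before it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Kras} N.N.~Krasovskii, {\it Theory of Control of Motion}, Nauka, Moscow, 1968 (in Russian).

\bibitem{Skub} A.L.~Skubachevskii, ``On the problem of damping a control system with aftereffect'', {\it Dokl. Ross. Akad. Nauk}, {\bf 335}:2 (1994), 157--160.

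\bibitem{But1} S.~Buterin, ``On damping a control system with global aftereffect on quantum graphs: Stochastic interpretation'', {\it Math. Meth. Appl. Sci.}, 2024, DOI 10.1002/mma.10549.

\bibitem{But2} S.A.~Buterin, ``On damping a control system of arbitrary order with global aftereffect on a tree'', {\it Mat. Zametki}, {\bf 115}:6 (2024), 825--848.

\bibitem{But3} S.A.~Buterin, ``On a control system on an infinite temporal tree'', arXiv:2410.12044.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc, T.~Kruse, ``BSDEs with singular terminal condition and a control problem with constraints'', {\it SIAM J. Control Optim.}, {\bf 52} (2014), 893--913.

\bibitem{BV} P.~Bank, M.~Vo\ss, ``Linear quadratic stochastic control problems with stochastic terminal constraint'', {\it SIAM J. Control Optim.}, {\bf 56} (2018), 672--699.

\bibitem{Peng} S.~Peng, ``Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions'', {\it Stochastic Process. Appl.}, {\bf 88} (2000), 259--290.

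\bibitem{NS} K.~Naimark, M.~Solomyak, ``Eigenvalue estimates for the weighted Laplacian on metric trees'', {\it Proc. London Math. Soc.}, {\bf 80} (2000), 690--724.

\bibitem{Klein} A.~Klein, ``Extended states in the Anderson model on the Bethe lattice'', {\it Adv. Math.}, {\bf 133} (1998), 163--184.

\bibitem{ASW} M.~Aizenman, R.~Sims, S.~Warzel, ``Absolutely continuous spectra of quantum tree graphs with weak disorder'', {\it Comm. Math. Phys.}, {\bf 264} (2006), 371--389.

\bibitem{Bel} M.I.~Belishev, ``Boundary spectral inverse problem on a class of graphs (trees) by the BC method'', {\it Inverse Problems}, {\bf 20} (2004), 647--672.

\bibitem{BW} B.M.~Brown, R.~Weikard, ``A Borg--Levinson theorem for trees'', {\it Proc. R. Soc. A}, {\bf 461} (2005), 3231--3243.

\bibitem{Yur} V.~Yurko, ``Inverse spectral problems for Sturm--Liouville operators on graphs'', {\it Inverse Problems}, {\bf 21} (2005), 1075--1086.

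\bibitem{AK} S.~Avdonin, P.~Kurasov, ``Inverse problems for quantum trees'', {\it Inverse Probl. Imaging}, {\bf 2} (2008), 1--21.

\bibitem{SS} A.M.~Savchuk, A.A.~Shkalikov, ``Sturm--Liouville operators with singular potentials'', {\it Mat. Zametki}, {\bf 66}:6 (1999), 897--912.

\bibitem{DM} V.A.~Derkach, M.M.~Malamud, ``Generalized resolvents and the boundary value problems for Hermitian operators with gaps'', {\it J. Funct. Anal.}, {\bf 95} (1991), 1--95.

\bibitem{Teschl} G.~Teschl, {\it Mathematical Methods in Quantum Mechanics}, Amer. Math. Soc., Providence, RI, 2009.

\bibitem{Kato} T.~Kato, {\it Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\end{thebibliography}

\end{document}
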